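# Overcompleteness vs. Statistical Independence in Linear Signal Representations: Sharp Bounds for the Spike Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no basis provides independent coordinates for a stochastic process, one may pass to an overcomplete dictionary or tolerate some reconstruction error. We study both remedies for the spike process, which is uniformly distributed on the $n$ standard basis vectors. Bénichou and Saito computed its least mutual information $h_n$ over all bases and showed that $h_n\to\log e$. We allow any finite dictionary and any nonlinear or randomized choice of coefficients, keeping only the synthesis linear. We prove the following: 1) For all sufficiently large $n$, the least mutual information under exact reconstruction is still $h_n$, and only their coordinates attain it; 2) No process with at most $n$ values needs more than $h_n$; 3) If each entry may be wrong by a fixed $\eta<1/4$, the least mutual information still tends to $\log e$; 4) The threshold $1/4$ is sharp, since at $\eta=1/4$ a dictionary of $n+1$ vectors gives at most $(1-1/e)\log e+o(1)$; 5) For each fixed $\eta<1/2$, the least mutual information stays away from zero as $n\to\infty$.

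## 1. Introduction

If a stochastic process has no independent coordinates in any basis, can a larger dictionary supply them? Overcomplete models of natural images, such as those of Olshausen and Field (1997) and Lewicki and Sejnowski (2000), describe the data as a linear mixture of more independent sources than there are pixels. Lower bounds for such models are hard to obtain. The data do not determine the sources, and the contributions of different sources can cancel.

Bénichou and Saito (2001) proposed the *spike process*, a single unit impulse at a uniformly random location, as a test case for comparing sparsity with independence. They found its least statistically-dependent basis (LSDB) among all invertible linear transformations. The resulting mutual information is positive for $n>2$ and tends to $\log e\approx1.44$ bits. Saito (2004) treated spikes of Gaussian amplitude, again using bases. The argument for the LSDB counts the distinct values in each row of the analysis matrix. It does not apply when the coefficients are not functions of the data, or when the reconstruction is inexact.

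The closest results for arbitrarily many sources come from Littlewood–Offord theory. Fox, Kwan and Sauermann (2021, Theorem 1.8) proved that a linear form in independent Bernoulli($p$) variables takes any one nonzero value with probability at most $1/e+o(1)$ as $p\to0$. Fox, Kwan and Spink (2023) and Grebennikov and Kwan (2025) bounded the probability that a random signed sum of vectors lies in a set of a given geometric type. Their bounds require many nondegenerate summands. We need a sharp constant for the neighborhoods of $n$ points together, and our sources are arbitrary and may be almost constant. To our knowledge, no such bound was available.

We prove the following facts.

- For all sufficiently large $n$, no overcomplete representation with exact reconstruction improves on the LSDB. The spike process is then a worst case among all processes with at most $n$ values.
- A linear mixture of independent sources can match the spike process with error less than $1/4$ in every entry only with probability at most $1/e+o(1)$. Hence the limit $\log e$ survives every fixed tolerance below $1/4$.
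- An explicit dictionary beats both constants at tolerance exactly $1/4$.
- Asymptotic independence is impossible at each fixed tolerance below $1/2$, but the limiting dependence becomes arbitrarily small as the tolerance approaches $1/2$.

Section 2 fixes the notation, and Section 3 defines the measure of dependence. Section 4 gives a planar process for which overcompleteness helps a great deal. Section 5 states the main results, which are proved in Section 6 and the Appendices. Section 7 discusses what remains open.

## 2. Notations and Terminology

We write $\log$ for $\log_2$, $D(\cdot\|\cdot)$ for relative entropy, and $f(x)=-x\log x-(1-x)\log(1-x)$. Let $S=\{e_1,\dots,e_n\}$ be the standard basis of $\mathbf R^n$, $n\ge2$. The *spike process* $X$ is uniformly distributed on $S$.

A *dictionary* is a real matrix $A=(a_1,\dots,a_M)$ with nonzero columns. The number $M$ is finite but otherwise unrestricted. A *code of tolerance $\eta$* for a random vector $X'$ consists of a dictionary $A$ and a random vector $Y\in\mathbf R^M$, jointly distributed with $X'$, such that
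$$\|AY-X'\|_\infty\le\eta\quad\text{almost surely.}$$
An *ICA model* (independent component analysis model) is a random vector $Z=A\xi$ whose *sources* $\xi_1,\dots,\xi_M$ are independent real random variables. Their laws are arbitrary, and constant sources are allowed.

## 3. Statistical Dependence of an Overcomplete Code

We measure the dependence among the coefficients by the mutual information
$$I(Y)=D\big(P_Y\,\|\,P_{Y_1}\times\dots\times P_{Y_M}\big).$$
This equals $\sum_kH(Y_k)-H(Y)$ when $Y$ takes finitely many values. Let $R(X',\eta)$ be the infimum of $I(Y)$ over all codes of tolerance $\eta$ for $X'$. For the spike process we write $R_n(\eta)$. This is a nonincreasing function of $\eta$.

The same quantity measures how well an ICA model can fit the spike process. For a model $Z$, put
$$q_j=\Pr\{\|Z-e_j\|_\infty\le\eta\},\qquad L(q)=\frac1n\sum_{j=1}^n\log\frac1{nq_j}.$$

**Proposition 1.** *For $0\le\eta<1/2$, $R_n(\eta)$ is the infimum of $L(q)$ over all ICA models. In particular, $R_n(0)=\inf_Z D(P_X\|P_Z)$.*

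We will often use the following consequence of the log-sum inequality. If $G\subset\{1,\dots,n\}$ has $\beta n<n$ elements, then
$$L(q)\ge(1-\beta)\log\frac1{\sum_{j\notin G}q_j}-f(\beta).\tag{3.1}$$

## 4. A Two-Dimensional Example

Let $X'$ be uniform on the points $(j,j^2)$, $j=1,\dots,n$. A nonzero linear form takes each value at most twice on these points. Therefore every basis of $\mathbf R^2$ gives mutual information at least $2\log(n/2)-\log n=\log n-2$.

An overcomplete dictionary does much better. Define
$$h_n=(n-1)f(1/n)-\log n,$$
and note that $h_n\le(n-1)\log\frac n{n-1}<\log e$.

**Proposition 2.** *If a random vector $X'$, in any dimension, takes at most $n$ values, then $R(X',0)\le h_n$.*

The gain from overcompleteness is thus unbounded in general.

## 5. The Spike Process

### 5.1 Exact Reconstruction

Bénichou and Saito (2001) proved that $h_n$ is the least mutual information of the spike process over all bases. Up to shifting and scaling the coefficients, their LSDB is the expansion
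$$X=e_c+\sum_{j\ne c}X_j\,(e_j-e_c),\tag{5.1}$$
where $c$ is any fixed index.

**Theorem 1.** *There is an absolute constant $n_0$ such that $R_n(0)=h_n$ for all $n\ge n_0$. For these $n$, a code of tolerance $0$ has $I(Y)=h_n$ if and only if, for some $c$, its nonconstant coefficients are the $n-1$ variables $X_j$, $j\ne c$, up to order, shifts and nonzero scalings.*

Together with Proposition 2, this gives the value $h_n$ a minimax meaning.

**Corollary 1.** *For $n\ge n_0$, the maximum of $R(X',0)$ over all random vectors with at most $n$ values is $h_n$, and the spike process attains it.*

**Remark 1.** If $Y$ is a function of $X$, then $Y=UX$ for some matrix $U$. Exact reconstruction forces $U$ to have rank $n$, and the argument of Bénichou and Saito already gives $I(Y)\ge h_n$. Theorem 1 also covers randomized coefficients. This is what is needed to bound $D(P_X\|P_Z)$ for an overcomplete model $Z$.

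### 5.2 Approximation by Independent Sources

**Theorem 2.** *Let $Z$ be any ICA model in $\mathbf R^n$, and let $q_j=\Pr\{\|Z-e_j\|_\infty<1/4\}$. For every $\delta>0$,*
$$\sum_{j:\,q_j\le\delta}q_j\le\frac1e+75\,\delta^{1/48}.\tag{5.2}$$
*Consequently, under every joint distribution of $Z$ and the spike process,*
$$\Pr\{\|Z-X\|_\infty<1/4\}\le\frac1e+76\,n^{-1/49}.\tag{5.3}$$

**Remark 2.** Neither $1/e$ nor $1/4$ can be improved. Replacing the $X_j$ in (5.1) by independent Bernoulli($1/n$) variables gives a model with $\Pr\{Z=e_j\}\ge1/(en)$ for all $j$. It can be coupled to equal $X$ with probability at least $1/e$. If "$<1/4$" is replaced by "$\le1/4$" in (5.3), the model of Section 6.6 reaches probability $e^{-(1-1/e)}-o(1)\approx0.53$.

### 5.3 Reconstruction with a Tolerance

**Theorem 3.** *The following statements hold.*

*(a) For $0\le\eta<1/4$, we have $\log e-O(n^{-1/50})\le R_n(\eta)\le h_n<\log e$.*

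*(b) For each fixed $\eta$ with $1/4\le\eta<1/2$,*
$$0<\liminf_{n\to\infty}R_n(\eta)\le\limsup_{n\to\infty}R_n(\eta)\le(1-1/e)\log e\approx0.912 .$$

*(c) For each integer $s\ge1$, we have $R_n\big(\frac{s}{2s+2}\big)\le(3e^{-s/4}+1/n)\log e$.*

*The upper bounds in (b) and (c) are achieved with dictionaries of $n+1$ vectors.*

For $\eta\ge1/2$ the constant vector $(1/2,\dots,1/2)^T$ is a valid reconstruction, so $R_n(\eta)=0$.

## 6. Proofs of Propositions and Theorems

### 6.1 Proof of Proposition 1

The cubes of radius $\eta$ around the $e_j$ are disjoint. Given a code, let $\xi$ have independent coordinates with the same marginals as $Y$. The vector $AY$ lies in each cube with probability $1/n$, so the data processing inequality gives $I(Y)\ge L(q)$.

Conversely, take a model with all $q_j>0$. Given $X=e_j$, draw $Y$ from the law of $\xi$ conditioned on $A\xi$ lying in the $j$th cube. This is a code with the same dictionary, and
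$$L(q)=D(P_Y\|P_\xi)=I(Y)+\sum_kD(P_{Y_k}\|P_{\xi_k})\ge I(Y).\qquad\Box$$

### 6.2 Proof of Proposition 2

We adapt (5.1). Let the values $x_j$ have probabilities $p_1\ge\dots\ge p_n\ge0$. Write $X'=x_1+\sum_{j\ge2}Y_j(x_j-x_1)$, where $Y_j$ is the indicator of $\{X'=x_j\}$. Put $m=n-1$ and $x=(1-p_1)/m\le1/n$. By concavity,
$$I(Y)=p_1\log p_1-\sum_{j\ge2}(1-p_j)\log(1-p_j)\le(1-mx)\log(1-mx)-m(1-x)\log(1-x).$$
The right-hand side has derivative $m\log\frac{1-x}{1-mx}\ge0$, and it equals $h_n$ at $x=1/n$. $\Box$

### 6.3 Proof of Theorem 1

Consider a model with $q_j=\Pr\{Z=e_j\}>0$ for all $j$. Every source has an atom, since otherwise $Z$ would have none. Subtracting from each source a most likely value, write
$$Z=z+\sum_kW_k .$$
Here $z$ is constant, the $W_k$ are independent, $W_k$ is a multiple of $a_k$, and $0$ is a largest atom of $W_k$. We say that source $k$ *fires* if $W_k\ne0$. Let $\nu$ be the sum of the laws of the $W_k$, restricted to $\mathbf R^n\setminus\{0\}$.

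**Lemma 1.** *Take any sequence of models with $n\to\infty$ and $L(q)\le\log e$. Then the probability $p$ that no source fires tends to $1/e$, the largest atom $\rho$ of $\nu$ tends to $0$, and the mass of $\nu$ outside $S-z$ tends to $0$.*

Appendix A contains the proof. Now take any sequence of models with $n\to\infty$ and $L(q)\le h_n$. We show that, for large $n$, each is dominated on $S$ by a model built on (5.1).

**Good and bad firings.** The vectors $e_j-z$ have rank at least $n-1$. Choose $c$ so that the vectors $y_j=e_j-z$, $j\neq c$, are linearly independent, and set $y_c=0$. A firing is *good, of type $j$*, if its value is $y_j$ with $j\ne c$. Otherwise it is *bad*. Since $W_k$ lies on a line through $0$, each source has at most one good type.

Let $\varepsilon_k$ be the probability of a bad firing of source $k$, and let $\varepsilon=\sum_k\varepsilon_k$. Lemma 1 gives $\varepsilon\to0$. Let $s_k$ be the probability of a good firing of source $k$ divided by $\Pr\{W_k=0\}$. Let $r_j$ be the sum of the $s_k$ over the sources of type $j$. Then
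$$p\prod_{j\ne c}(1+r_j)\le p\prod_k(1+s_k)=\prod_k(1-\varepsilon_k)\le e^{-\varepsilon}.\tag{6.1}$$

For $1\le j\le n$, let $g_j$ be the probability that $\sum_kW_k=y_j$ and some firing is bad. Linear independence gives
$$q_j=pr_j+g_j\quad(j\ne c),\qquad\Pr\{Z=z\}=p+g_c .$$
If $z\ne e_c$, then $Z=e_c$ requires a bad firing or a good firing of one specified type. In that case $q_c\le\varepsilon+\rho<p$ for large $n$. Hence $q_c\le p+g_c$ whether or not $z=e_c$.

**Bad firings gain little.** Two bad firings occur with probability at most $\varepsilon^2$. Suppose that exactly one occurs, with value $u$, and that $\sum_kW_k\in\{y_1,\dots,y_n\}$. Then $u$ is an integer combination of the $y_j$, $j\ne c$, whose positive coefficients sum to at most $1$. Since $u$ is neither zero nor good, some coefficient is negative. Its index can be chosen from $u$ alone, and another source must have a good firing of that type. This has probability at most $\rho$. Therefore, for large $n$,
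$$\sum_{j=1}^ng_j\le\varepsilon(\varepsilon+\rho)\le p\varepsilon/2.\tag{6.2}$$

**Domination.** Let $Z^*=e_c+\sum_{j\ne c}B_j(e_j-e_c)$, where the $B_j$ are independent Bernoulli variables with means $b_j=q_j/(p+q_j)$. Put $q_j^*=\Pr\{Z^*=e_j\}$. Using $1+q_j/p\le(1+r_j)e^{g_j/p}$ with (6.1) and (6.2), we get
$$q_c^*=\prod_{j\ne c}(1+q_j/p)^{-1}\ge p\exp\Big(\varepsilon-\sum_{j\ne c}\frac{g_j}p\Big)\ge e^{\varepsilon/2}(p+g_c)\ge q_c.\tag{6.3}$$
For $j\ne c$ it follows that $q_j^*=q_c^*q_j/p\ge q_j$. Thus
$$h_n\ge L(q)\ge L(q^*)=-\log n-\sum_{j\ne c}\Big[\frac1n\log b_j+\Big(1-\frac1n\Big)\log(1-b_j)\Big]\ge h_n.$$
The last inequality is strict unless every $b_j=1/n$.

**Equality.** We conclude that $q=q^*$ and $b_j=1/n$. Hence $q_c=q_c^*=p$. This forces $z=e_c$, and (6.3) forces $\varepsilon=0$. Now (6.1) holds with equality, so each type has exactly one source, which fires with probability $1/n$. All other sources are constant.

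The sequence was arbitrary. So there is an $n_0$ such that every model with $n\ge n_0$ and $L(q)\le h_n$ has this form.

Finally, take a code of tolerance $0$ with $I(Y)\le h_n$. The model with the same marginals has $L(q)\le h_n$ by Section 6.1. Therefore $X=AY=e_c+\sum_{j\ne c}B_j'(e_j-e_c)$, where the $B_j'$ are the nonconstant coefficients after shifting and scaling. Comparing the $j$th entries gives $B_j'=X_j$. Such coefficients have mutual information exactly $h_n$, and (5.1) shows that they occur. $\Box$

### 6.4 Labels of Source Configurations

We next prepare for Theorems 2 and 3. Consider either the closed cubes of radius $\eta<1/2$ or the open cubes of radius $1/4$ around the $e_j$. For $x\in\mathbf R^M$, define the *label* $J(x)=j$ if $Ax$ lies in the $j$th cube, and $J(x)=0$ if it lies in none. Write $J=J(\xi)$.

For a set $K$ of sources, put
$$\pi_K(j)=\Pr\{J=j\mid\xi_K\}\quad(j\ge1),\qquad\pi_K(0)=0,$$
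where the other sources are integrated out. Thus $\pi_\emptyset(j)=q_j$. We write $[s,t]$ for $\{s,\dots,t\}$. For $K'\subset K$, Markov's inequality gives
$$\Pr\{\pi_K(j)\ge\tau\mid\xi_{K'}\}\le\pi_{K'}(j)/\tau.\tag{6.4}$$
To *discard* a label means to replace it by $0$.

**Lemma 2.** *The following statements hold, also after any labels are discarded.*

*(i) Varying one coordinate of $x$ produces at most two nonzero labels. If every nonzero label has probability at most $\delta$, then for every $k$,*
$$\sum_jE\,\pi_{\{k\}}(j)^2=E\,\pi_{\{k\}}(J)\le2\delta .$$

*(ii) Take the open cubes of radius $1/4$, and split the coordinates into two groups. If $(u,v)$, $(u,v')$, $(u',v)$ and $(u',v')$ all have nonzero labels, then $J(u,v)$ equals $J(u,v')$ or $J(u',v)$.*

*Proof.* (i) Suppose three collinear points lie in different cubes, with the middle one in cube $j$. Its $j$th entry exceeds $1/2$, while the $j$th entries of the other two are below $1/2$. This is impossible. So, once the other sources are fixed, $\pi_{\{k\}}(J)\le\pi_{\{k\}}(j_1)+\pi_{\{k\}}(j_2)$ for two fixed labels $j_1,j_2$. Averaging over $\xi_k$ gives the bound.

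(ii) We have $A(u,v)=A(u,v')+A(u',v)-A(u',v')$. Let $j=J(u,v)$. If the claim failed, the $j$th entry would be above $3/4$ on the left and below $3/4$ on the right. $\Box$

### 6.5 Proof of Theorem 2

Discard the labels with $q_j>\delta$, so that we must bound $\Pr\{J\ne0\}$. Put
$$\theta=\delta^{1/48},\qquad\tau=\theta^6,\qquad\tau'=\theta^{14}.$$
We may assume $\theta\le1/75$. We will divide the sources into blocks so that, up to a small error, a nonzero label requires exactly one block to predict a label. Steps 1 and 3 use the decoupling device of Costello, Tao and Vu (2006).

**Step 1: one side of every split predicts the label.** For every $K$,
$$\Pr\{J\ne0,\ \pi_K(J)<\tau,\ \pi_{K^c}(J)<\tau\}\le(2\tau)^{1/3}.\tag{6.5}$$
To see this, let $p$ be the probability of the event. Let $u,u'$ be copies of $\xi_K$ and $v,v'$ copies of $\xi_{K^c}$, all independent. By two applications of the Cauchy–Schwarz inequality, all four pairs lie in the event with probability at least $p^4$. Given that $(u,v)$ lies in it, each of the two equalities in Lemma 2(ii) has probability below $\tau$. Hence $p^4\le2\tau p$.

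**Step 2: one block predicts the label.** When $J\ne0$, let $\sigma$ be the least $t$ with $\pi_{[1,t]}(J)\ge\tau$. Then $1\le\sigma\le M$. When $J=0$, put $\sigma=\infty$.

Make a singleton block of each $t$ at which $\lfloor\Pr\{\sigma\le t\}/\theta\rfloor$ increases. Make a block of each maximal run of the remaining indices. This partitions $[1,M]$ into intervals $K_1,\dots,K_r$ with $r\le3/\theta$. Each $K_i$ is a singleton or satisfies $\Pr\{\sigma\in K_i\}\le\theta$.

Define the list $\Gamma_i=\{j:\pi_{K_i}(j)\ge\tau'\}$, which depends only on $\xi_{K_i}$. We claim that
$$\Pr\{\sigma\in K_i,\ J\notin\Gamma_i\}\le(2\tau)^{1/3}+\tau'/\tau^2=(2^{1/3}+1)\theta^2.\tag{6.6}$$
Write $K_i=[s,t]$, and consider the events
$$U_j=\Big\{\max_{k\le t}\pi_{[1,k]}(j)\ge\tau\Big\},\qquad V_j=\{\pi_{[s,M]}(j)\ge\tau\}.$$
If $\sigma\in K_i$, then $U_J$ occurs and $\pi_{[1,s-1]}(J)<\tau$. By (6.5), $V_J$ also occurs, apart from an event of probability at most $(2\tau)^{1/3}$.

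The events $U_j$ and $V_j$ are conditionally independent given $\xi_{K_i}$. So (6.4) and Doob's maximal inequality give
$$\Pr\{U_j,\ V_j,\ j\notin\Gamma_i\}\le\frac{\tau'}\tau\Pr(U_j)\le\frac{\tau'q_j}{\tau^2}.$$
Summing over $j$ proves (6.6).

**Step 3: the other blocks predict nothing.** For $l\ne i$,
$$\Pr\{J\in\Gamma_i,\ \Gamma_l\ne\emptyset\}\le(2\delta/\tau'^3)^{1/2}=\sqrt2\,\theta^3.\tag{6.7}$$
Again call this probability $p$. Let $v,v'$ be copies of $\xi_{K_l}$ and $u,u'$ copies of the other sources, all independent. When $\Gamma_l(v)$ is nonempty, let $g(v)$ be its least element. The event
$$\{J(u,v)\in\Gamma_i(u),\quad\Gamma_l(v)\ne\emptyset,\quad J(u',v)=g(v)\}$$
has probability at least $p\tau'$. By Cauchy–Schwarz, it holds for both $v$ and $v'$ with probability at least $(p\tau')^2$.

In that case all four pairs have nonzero labels. Lemma 2(ii), applied at the corner $(u',v)$, gives $g(v)\in\Gamma_i(u)\cup\Gamma_l(v')$. Given $v$, this has probability at most $2\delta/\tau'$ by (6.4). Thus $(p\tau')^2\le2\delta/\tau'$, which is (6.7).

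**Step 4: exactly one nonempty list.** Put
$$m_i=\Pr\{\sigma\in K_i,\ J\in\Gamma_i,\ \Gamma_l=\emptyset\text{ for all }l\ne i\}.$$
From (6.6), (6.7) and $r\le3/\theta$, we obtain
$$\Pr\{J\ne0\}\le\sum_im_i+20\theta .$$
Every $m_i$ is at most $\theta$. For a singleton block this follows from Lemma 2(i), which gives $\Pr\{J\in\Gamma_i\}\le2\delta/\tau'\le\theta$.

Let $d_i=\Pr\{\Gamma_i\ne\emptyset\}$ and $d=\sum_id_i$. The lists are independent, so
$$m_i\le d_i\prod_{l\ne i}(1-d_l)\le d_ie^{d_i-d}.$$
If $d\ge4$, then $\sum_im_i\le de^{1-d}<1/e$. If $d<4$, then $m_i\le d_ie^{55\theta-d}$ for every $i$. This is immediate when $d_i\le55\theta$, and otherwise $m_i\le\theta<d_i/55\le d_ie^{-d}$. Hence
$$\sum_im_i\le e^{55\theta}de^{-d}\le e^{55\theta-1}\le1/e+55\theta .$$
This proves (5.2).

The probability in (5.3) is at most $\sum_j\min(q_j,1/n)$. At most $1/\delta$ indices have $q_j>\delta$, and together they contribute at most $1/(n\delta)$. Taking $\delta=n^{-48/49}$ completes the proof. $\Box$

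### 6.6 Proof of Theorem 3

**Part (a).** The upper bound comes from (5.1). For the lower bound, apply (5.2) with $\delta=n^{-48/49}$, and let $G$ be the set of indices omitted from its sum. The cubes of radius $\eta$ lie inside the open cubes of radius $1/4$. So (3.1) applies with $\beta\le n^{-1/49}$ and $\sum_{j\notin G}q_j\le1/e+75n^{-1/49}$. It gives $L(q)\ge\log e-O(n^{-1/49}\log n)$ for every model. Proposition 1 finishes the proof.

**Upper bounds in (b) and (c).** The construction is a linear form of a decision list (Rivest, 1987), in which an early source inhibits all later locations. Fix integers $s\ge1$ and $0\le m<n$, and let $\eta=s/(2s+2)$. Take independent Bernoulli variables $B_1,\dots,B_n$ with means $t_k$, where $t_k=1/(n-m)$ for $k>m$. Define
$$Z_j=\eta+\frac{F_j}{s+1},\qquad F_j=B_j-\sum_{k\le\min(j-1,m)}B_k .$$
This is an ICA model with $n+1$ sources, one of them constant. If $F_j=1$, then $Z_j=1-\eta$. If $-s\le F_j\le0$, then $|Z_j|\le\eta$. Hence $\|Z-e_j\|_\infty\le\eta$ in each of the following cases:

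- $j\le m$, the first $B_k$ equal to $1$ is $B_j$, and at most $s$ of $B_1,\dots,B_m$ equal $1$;
- $j>m$, and $B_j$ is the only $B_k$ equal to $1$.

For (b), take $s=1$, $\kappa=1-1/e$, $m=\lfloor\kappa n\rfloor$, and $t_k=1/n$ for $k\le m$. Then
$$nq_j\ge\Big(1-\frac1n\Big)^{m-1}\ \ (j\le m),\qquad nq_j\ge\Big(1-\frac1n\Big)^m\frac n{n-m}\Big(1-\frac1{n-m}\Big)^{n-m-1}\ \ (j>m).$$
Both bounds tend to $e^{-\kappa}$. Proposition 1 gives $R_n(1/4)\le\kappa\log e+o(1)$, and $R_n$ is nonincreasing.

For (c), take $m=\lfloor(1-e^{-s/4})n\rfloor$ and $t_k=1/(n-k+1)$ for $k\le m$. Each $j\le m$ is then the first index with $B_j=1$ with probability exactly $1/n$. Also $\sum_{k\le m}t_k\le\ln\frac n{n-m}\le s/4$. So at least $s$ of $B_1,\dots,B_m$ equal $1$ with probability at most $(s/4)^s/s!\le(e/4)^s\le e^{-s/4}$.

It follows that $nq_j\ge1-e^{-s/4}$ for $j\le m$, and $nq_j\ge1/e$ for $j>m$. We have $(n-m)/n\le e^{-s/4}+1/n$, and $-\ln(1-x)\le2x$ for $0\le x\le e^{-1/4}$. Therefore $L(q)\le(3e^{-s/4}+1/n)\log e$.

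**Lower bound in (b).** We use the closed cubes of radius $\eta$, with no labels discarded. Following the notion of block sensitivity (Nisan, 1991), we look for many disjoint blocks of sources, each of which can change the label.

**Lemma 3.** *Let $0<c\le1$, $b=c^2/100$ and $0<\tau\le1/2$. Let $\mathcal E$ be an event of probability at least $c$ on which $J\ne0$ and $\pi_\emptyset(J)\le b\tau^2$. Then some set $K$ of sources satisfies*
$$\Pr\{\mathcal E,\ \pi_K(J)<\tau,\ \pi_{K^c}(J)\le1-b\}\ge b .$$

The proof is in Appendix B. It also applies when some sources are held fixed.

Choose an integer $N>1/(1-2\eta)$. Define constants, depending only on $\eta$, by
$$c_0=\tfrac12,\quad b_i=c_{i-1}^2/100,\quad c_i=b_i/2,\qquad\delta_N=\tfrac12,\quad\delta_{i-1}=b_i\delta_i^2\qquad(1\le i\le N).$$
Let $\mathcal E_0=\{J\ne0,\ q_J\le\delta_0\}$. If $\Pr(\mathcal E_0)<1/2$, then (3.1) with $\beta\le1/(n\delta_0)$ gives $L(q)\ge1-o(1)$. So assume $\Pr(\mathcal E_0)\ge c_0$.

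We choose disjoint blocks $K_1,\dots,K_N$ in turn, revealing the values on each block after choosing it. Suppose that, given the values revealed before stage $i$, the event $\mathcal E_{i-1}$ has probability at least $c_{i-1}$, and each label occurring on it has probability at most $\delta_{i-1}$. Apply Lemma 3 to the unrevealed sources with $\tau=\delta_i$, taking the first suitable set in a fixed order. We obtain $K_i$ and an event $\mathcal E_i\subset\mathcal E_{i-1}$, of conditional probability at least $b_i$, on which
$$\pi_{K_1\cup\dots\cup K_i}(J)<\delta_i,\qquad\pi_{K_i^c}(J)\le1-b_i .$$
Now reveal $\xi_{K_i}$. With conditional probability at least $c_i$, the event $\mathcal E_i$ still has probability at least $c_i$, and we continue. Otherwise we stop and take the later blocks to be empty. With probability at least $c_N\prod_{i=1}^Nc_i$, all stages succeed and $\mathcal E_N$ occurs.

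Let $\xi'$ be an independent copy of $\xi$. Form $\xi^{(i)}$ by replacing $\xi$ with $\xi'$ on $K_i$, and form $\xi^*$ by replacing it on all the blocks. Each block depends only on previously revealed values, and unrevealed sources retain their product law. Hence each of these $N+1$ vectors has the law of $\xi$.

Given $\xi\in\mathcal E_N$, the events $\{J(\xi^{(i)})\ne J(\xi)\}$ are independent and have probabilities at least $b_i$. So with probability at least $\gamma=c_N\prod_{i=1}^Nb_ic_i$, we have $J(\xi)=j\ne0$ and $J(\xi^{(i)})\ne j$ for all $i$. If in addition every $\xi^{(i)}$ has a nonzero label, then
$$(A\xi^*)_j=\sum_{i=1}^N(A\xi^{(i)})_j-(N-1)(A\xi)_j\le N\eta-(N-1)(1-\eta)<-\eta,$$
and so $J(\xi^*)=0$. In either case one of the $N+1$ vectors has label $0$. Thus $1-\sum_jq_j\ge\gamma/(N+1)$, and (3.1) with $G=\emptyset$ gives
$$L(q)\ge-\log\Big(1-\frac\gamma{N+1}\Big)>0 .$$
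This bound depends only on $\eta$, so Proposition 1 completes the proof. $\Box$

## 7. Discussion

The value $\log e$ first arose from a search over bases for one process. Our results show that it is the limiting worst case for exact linear synthesis of finite-valued processes. They also show that, for the spike process, it does not depend on exact equalities between real numbers.

Theorem 1 adds to the comparison between sparsity and independence. For large $n$, minimizing dependence over all exact overcomplete codes leaves at most one nonzero coefficient per realization, once constant offsets are removed. At tolerance $1/4$, the better code of Section 6.6 often activates several sources at once, and the extra activity is absorbed by the permitted error.

Several questions remain. We have not computed $n_0$, and we do not know whether $R_n(0)=h_n$ for every $n$. The exponents in Theorem 2 have not been optimized. Finally, the upper and lower bounds for $1/4\le\eta<1/2$ are far apart, and we do not know whether $(1-1/e)\log e$ is the limit at $\eta=1/4$.

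## Appendix A. Proof of Lemma 1

We need two tools. The first is the Kolmogorov–Rogozin inequality for point masses (Rogozin, 1961). Write $Q(T)=\sup_x\Pr\{T=x\}$. There is an absolute constant $C$ such that independent real random variables $T_k$ satisfy
$$Q\Big(\sum_kT_k\Big)\le C\Big(\sum_k(1-Q(T_k))\Big)^{-1/2}.$$
It applies to the vectors $W_k$ through a linear functional that vanishes on no $a_k$.

The second is a weighted bound of Kővári–Sós–Turán type, of the kind used by Fox, Kwan and Spink (2023).

**Lemma A.1.** *Let $\alpha,\beta$ be measures on $\mathbf R^n$ of mass at most $1$, with all atoms at most $\tau$. Then $(\alpha\times\beta)\{(u,v):z+u+v\in S\}\le\sqrt{2\tau}$.*

*Proof.* By Cauchy–Schwarz, the square of the left-hand side is at most
$$\iint\beta\{v:z+u+v\in S,\ z+u'+v\in S\}\,d\alpha(u)\,d\alpha(u').$$
The diagonal $u=u'$ contributes at most $\tau$. For $u\ne u'$ there is at most one such $v$, because a nonzero difference $e_i-e_j$ determines $i$ and $j$. These pairs also contribute at most $\tau$. $\Box$

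By (3.1), every index set $G$ of size $o(n)$ satisfies
$$\sum_{j\notin G}q_j\ge1/e-o(1).\tag{A.1}$$
Put $t_k=\Pr\{W_k\ne0\}=1-Q(W_k)$. Then $\Lambda=\sum_kt_k$ is the total mass of $\nu$.

**Step 1: $\Lambda$ is bounded.** If $\Lambda>1$, split the sources into two groups, each with $\sum t_k\ge(\Lambda-1)/2$. The two tools give $\Pr\{Z\in S\}=O((\Lambda-1)^{-1/4})$. Hence (A.1) implies $\Lambda=O(1)$.

**Step 2: heavy and light firings.** Let $\tau=n^{-1/2}$. Call a nonzero vector $u$ *heavy* if $\nu(\{u\})>\tau$, and *light* otherwise. The heavy vectors span a subspace $V$ of dimension at most $\Lambda/\tau=o(n)$.

Let $G$ consist of those $j$ for which $e_j\in z+V$, or $e_j-e_i\in V$ for some $i\ne j$. A coset of $V$ containing $s\ge2$ points of $S$ supplies $s-1$ independent vectors of $V$, and vectors from different cosets have disjoint supports. So $|G|\le2\dim V+1=o(n)$.

Put $S'=\{e_j:j\notin G\}$ and $U=S'-z+V$. The set $U$ is disjoint from $V$, so its elements are light. For each $u\in U$ there is exactly one $w(u)\in V$ with $z+u+w(u)\in S'$. The event $Z\in S'$ requires at least one light firing.

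**Step 3: two light firings rarely lead to $S$.** Let $\lambda_k$ be the law of $W_k$ restricted to light vectors. For a group $K$ of sources, put $T=\sum_{k\in K}W_k$. For every $x$,
$$\Pr\{T=x,\text{ some firing in }K\text{ is light}\}\le\sum_{k\in K}E\,\lambda_k(\{x-(T-W_k)\}).$$
At most $2\Lambda$ terms have $t_k>1/2$, and each is at most $\tau$. Every other term is at most $2E\,\lambda_k(\{x-T\})$, because $W_k=0$ with probability at least $1/2$, independently of $T-W_k$. These terms sum to at most $2\tau$. The whole sum is therefore $O(\tau)$.

Split the sources into two groups by independent fair coins. Two light firings are separated with probability $1/2$. For each split, apply Lemma A.1 to the laws of the two partial sums, each restricted to the event that its group has a light firing. We obtain
$$\Pr\{Z\in S,\text{ at least two firings are light}\}=O(\sqrt\tau).$$

**Step 4: exactly one light firing.** Consider the event that $Z\in S'$ and that source $k$ has the only light firing. Its probability is at most $2\tau$, since a line meets $S$ in at most two points. Thus the sources with $t_k>\sqrt\tau$ contribute $O(\sqrt\tau)$ in total.

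Put $\mu(w)=\Pr\{\text{no firing is light},\ \sum_lW_l=w\}$. Comparing with the event $W_k=0$ shows that each remaining source contributes at most $(1-\sqrt\tau)^{-1}\int_U\mu(w(u))\,d\lambda_k(u)$. With (A.1) and Step 3, this gives
$$1/e-o(1)\le\int_U\mu(w(u))\,d\nu(u).\tag{A.2}$$

**Step 5: consequences of (A.2).** Let $\lambda$ be the total light mass of $\nu$, and let $p_0\le e^{-\lambda}$ be the probability of no light firing. Let $\widetilde W_k$ be independent, with the law of $W_k$ conditioned on not being light. Put $\widetilde Q=Q(\sum_k\widetilde W_k)$. The integral in (A.2) is at most $\lambda p_0\widetilde Q\le\lambda e^{-\lambda}\widetilde Q$. Hence
$$\lambda\to1,\qquad p_0\to1/e,\qquad\widetilde Q\to1 .$$

Put $\tilde t_k=\Pr\{\widetilde W_k\ne0\}$. The largest atom of $\widetilde W_k$ is at $0$, and adding independent variables cannot increase $Q$. So $\max_k\tilde t_k\le1-\widetilde Q\to0$.

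We claim that $\sum_k\tilde t_k\to0$. Otherwise, along a subsequence, some subfamily has $\sum\tilde t_k\to a$ with $0<a<1/2$. The sum of its $\widetilde W_k$ is zero with probability at least $1-a-o(1)$. Exactly one of its terms is nonzero with probability at least $a(1-a)-o(1)$. The largest atom of that sum therefore stays away from $1$, contradicting $\widetilde Q\to1$.

The total heavy mass of $\nu$ is at most $\sum_k\tilde t_k$, so it tends to $0$. It follows that $\Lambda\to1$, $p\to1/e$, $\rho\to0$ and $\sup_{w\ne0}\mu(w)\to0$. Since $w(u)=0$ exactly when $u\in S'-z$, (A.2) becomes
$$1/e-o(1)\le p_0\,\nu(S'-z).$$
Thus $\nu(S-z)\ge1-o(1)=\Lambda-o(1)$, as required. $\Box$

## Appendix B. Proof of Lemma 3

Put $\delta=b\tau^2\le b/4$, and discard the labels of probability above $\delta$. This changes neither $J$ nor $\pi_K(J)$ on $\mathcal E$. Suppose that no set $K$ has the stated property.

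For any $K$, independence and (6.4) give
$$\Pr\{\pi_K(J)\ge\tau,\ \pi_{K^c}(J)\ge\tau\}\le\sum_j(q_j/\tau)^2\le b,$$
where sums run over the retained labels. Applying the supposition to both $K$ and $K^c$, we obtain
$$\Pr\{\mathcal E,\ \pi_K(J)\le1-b,\ \pi_{K^c}(J)\le1-b\}\le3b.\tag{B.1}$$

Say that $K$ *certifies* $j$ if $\pi_K(j)>1-b$. Let $\alpha(K)$ be the probability that $K$ certifies some label, which is then unique. The sets $K$ and $K^c$ certify the same label with probability at most $\sum_j(2q_j)^2\le b$. Each certifies a label other than $J$ with probability at most $b$. By independence,
$$\alpha(K)\,\alpha(K^c)\le3b.\tag{B.2}$$

We have $\alpha(\emptyset)=0$ and $\alpha([1,M])\ge c>2\sqrt b$. Let $t$ be the least index with $\alpha([1,t])\ge2\sqrt b$. Then $\alpha([1,t-1])<2\sqrt b$, and (B.2) gives $\alpha([t+1,M])<2\sqrt b$.

Apply (B.1) to $K=[1,t-1]$ and to $K=[1,t]$. With probability at least $c-6b-4\sqrt b$, both $[1,t]$ and $[t,M]$ certify $J$. On the other hand, these two groups are conditionally independent given $\xi_t$. By (6.4) and Lemma 2(i), they certify a common label with probability at most
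$$4\sum_jE\,\pi_{\{t\}}(j)^2\le8\delta\le2b .$$
Thus $c\le8b+4\sqrt b=0.08c^2+0.4c<c$, a contradiction. $\Box$
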